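\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{Rem}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OF}{\mathrm{OF}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\sinc}{\operatorname{sinc}}

\begin{document}

\title{Finite-Record Recovery for Modulo Sampling under Independent Noise: Logarithmic Rates and a Sharp Low-Noise Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differences of order $N$ unfold a finite record of modulo samples without any unfolded sample to start from, but they amplify noise by $2^N$. At a fixed noise level, the guarantee of Yan \textit{et al.} therefore needs an oversampling factor that grows as a power of the amplitude ratio $\rho$. We remove this cost for independent noise, keeping the uniform grid and allowing any bounded bandlimited signal. For large $\rho$ and a fixed i.i.d.\ noise law with peak level $\rho_\eta<1/2$ relative to the threshold, an oversampling factor $O(\log\rho)$ gives exact unfolding of $\lceil5\rho\rceil$ samples with high probability. This order is optimal. For bounded zero-mean noise and records of polynomial length, the critical factor is asymptotic to $\max\{3,\,1+\log\rho/\log(1/\rho_\eta)\}$ as $\rho\to\infty$ and $\rho_\eta\to0$. A factor $O(\log^2\rho)$ gives any fixed accuracy under Gaussian noise of any fixed variance, and exact unfolding from one subtractively dithered bit per sample. Recovery is up to the usual global offset. The decoders search over initial states and do not run in polynomial time.
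\end{abstract}

\begin{IEEEkeywords}
Modulo sampling, unlimited sampling, high-order differences, linear prediction, list decoding, oversampling, dithered quantization.
\end{IEEEkeywords}

\section{Introduction}

A modulo analog-to-digital converter (ADC) with threshold $\lambda$ avoids saturation by recording
\[
\M_\lambda(x)=x-2\lambda\left\lfloor\frac{x+\lambda}{2\lambda}\right\rfloor\in[-\lambda,\lambda)
\]
in place of $x$~\cite{BKR}. The missing multiples of $2\lambda$ must then be inferred from the redundancy of an oversampled input. Let the signal $g$ have bandwidth $\Omega$, let $T$ be the sampling period, and let $\eta$ be the noise. The relevant parameters are $\OF$, $\rho$ and $\rho_\eta$, where
\[
\OF=\frac{\pi}{\Omega T},\qquad \|g\|_\infty\le\rho\lambda,\qquad \|\eta\|_\infty\le\rho_\eta\lambda .
\]

Yan, Li, Gan, Liu and Li~\cite[Theorem~1]{Yan} proved that differences of order $N$ unfold the samples whenever
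\begin{equation}\label{eq:yan}
\rho\,(\Omega T)^N+2^N\rho_\eta<1 .
\end{equation}
Their method needs only a finite record, which may begin anywhere. Its weakness is the term $2^N\rho_\eta$. This term forces $N<\log_2(1/\rho_\eta)$, and hence $\OF>\pi\rho^{1/\log_2(1/\rho_\eta)}$. For $\rho_\eta\ge1/2$, or for unbounded noise, \eqref{eq:yan} gives nothing.

Prediction filters amplify noise far less, but they must be started from correctly unfolded samples. We start a predictor from every possible initial state, and use high-order differences only to choose among the outcomes. There are few outcomes, and each wrong one differs from the truth in its $N$-th differences throughout the record. Independent noise is unlikely to hide so many discrepancies. The factor $2^N\rho_\eta$ thus moves out of the sampling rate and into the record length.

We obtain the following results. They hold for large $\rho$, with high probability over the noise, and up to a global offset in $2\lambda\Z$.
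\begin{itemize}
\item \textbf{Logarithmic oversampling}: For independent zero-mean noise with fixed $\rho_\eta<1/4$, an explicit $\OF=O(\log\rho)$ suffices on any record of at least $2\rho+4$ samples (Theorem~\ref{thm:main} and Corollary~\ref{cor:log}). For a fixed i.i.d.\ law and $\lceil5\rho\rceil$ samples, this order suffices for all $\rho_\eta<1/2$ (Theorem~\ref{thm:strong}).
\item \textbf{Sharp threshold}: For independent zero-mean noise with $\rho_\eta\to0$ and records of polynomial length, the critical $\OF$ is asymptotic to $\max\{3,\,1+\log\rho/\log(1/\rho_\eta)\}$. Under uniform noise no decoder does better (Theorem~\ref{thm:sharp}).
\item \textbf{Strong noise}: For a fixed i.i.d.\ law with $\E e^{i\pi\eta/\lambda}>0$, bounded or not, $\OF=O(\log^2\rho)$ recovers $g$ to any fixed accuracy over a record of $\lceil5\rho\rceil$ samples (Theorem~\ref{thm:strong}).
\end{itemize}

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:main} gives the algorithm and its guarantee, and Section~\ref{sec:rates} derives sampling rates from it. Section~\ref{sec:strong} treats strong noise, and Section~\ref{sec:con} lists limitations. The theorems are proved in the appendices.

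\textbf{Notations:} Logarithms are natural unless a base is shown. We write $\sinc t=\sin(\pi t)/(\pi t)$ and $\Delta x[k]=x[k+1]-x[k]$. The space $\BB_\theta$ consists of bounded continuous functions with spectrum in $[-\theta,\theta]$, and $\mathrm{PW}_\theta$ is its finite-energy subspace. Every $f\in\BB_\theta$ is entire and satisfies the Bernstein inequalities~\cite[Chs.~6 and 11]{Boas}
\begin{equation}\label{eq:bern}
\|f'\|_\infty\le\theta\|f\|_\infty,\qquad
|f(x+iy)|\le e^{\theta|y|}\|f\|_\infty,\qquad
\|f(\cdot+1)-f\|_\infty\le2\sin\tfrac\theta2\,\|f\|_\infty ,
\end{equation}
the last one for $\theta<\pi$.

\section{Literature Review}\label{sec:lit}

Difference-based recovery is due to Bhandari, Krahmer and Raskar~\cite{BKR}. Condition~\eqref{eq:yan} tightens their bound. It also holds with $2\sin(\Omega T/2)$ in place of $\Omega T$, which lowers the noiseless limit to $\OF>3$; see~\cite[Eq.~(29)]{LW}. Liang and Wahls~\cite{LW} further replace $\rho$ by the error of a learned first estimate. Their condition still contains $2^N\rho_\eta$.

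Ordentlich \textit{et al.}~\cite{OTHSW} unfold by linear prediction and approach the rate--distortion limit for stationary Gaussian inputs. Romanov and Ordentlich~\cite{RO} use prediction to recover noiseless finite-energy signals at every $\OF>1$. Both decoders need correct past samples. These come from the decaying tail of the signal in~\cite{RO}, or from operating the converter at a reduced initial gain, as in~\cite{WHOW}. Our recursion is theirs, and so is the principle of trading in-band against out-of-band filter gain. Romero and Shafkulovska~\cite{RS} prove that unfolding is stable under an energy bound and unstable without an a priori bound.

For random noise, Cucuringu and Tyagi~\cite{CT} and Fanuel and Tyagi~\cite{FT} map the samples to the unit circle, denoise them and then unwrap. We also use this representation. Their unwrapping needs neighbouring samples of the signal to be close, which for our class means $\OF$ of order at least $\rho$.

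The quadratically spaced taps in Lemma~\ref{lem:extra} come from G\"unt\"urk's sigma-delta filters~\cite{Gun}; see also~\cite{DGK}. Our lower bound is a standard packing argument, and selection from a list with held-out data is a standard statistical device. The new point is that, under independent noise, a finite uniform record identifies its own initial state at these low rates.

\section{Difference-Based Selection: Recovery from a Finite Record}\label{sec:main}

\subsection{Problem statement}
The input is a real $g\in\BB_\Omega$ with $\|g\|_\infty\le\rho\lambda$, where $\rho\ge1$ is known. This includes the finite-energy signals of~\cite{Yan}. With $\gamma[k]=g(kT)$, we observe
\[
y_\eta[k]=\M_\lambda(\gamma[k])+\eta[k],\qquad 1\le k\le M .
\]
A decoder \emph{unfolds exactly} if its output is $\gamma[k]+\eta[k]+2m\lambda$ for all these $k$, with a single $m\in\Z$. Our decoders use $y_\eta$ only modulo $2\lambda$, so the noise may also enter before the fold.

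Write $\theta=\Omega T=\pi/\OF$. In proofs we set $2\lambda=1$ and, unless stated otherwise, $T=1$. Then $g\in\BB_\theta$, $\|g\|_\infty\le\rho/2$, and bounded noise satisfies $|\eta[k]|\le\rho_\eta/2$.

A \emph{filter} of order $L$ is a real polynomial $a(z)=\sum_{j=0}^La_jz^j$ that has $a_0=1$ and is divisible by $(1-z)^2$. It acts forwards and backwards by
\[
(a*x)[k]=\sum_ja_jx[k-j],\qquad (a\star x)[k]=\sum_ja_jx[k+j].
\]
Let $\|a\|_1=\sum_j|a_j|$. Let $\|a\|_\theta$ be the supremum of $|\sum_ja_jf(-j)|$ over real $f\in\BB_\theta$ with $\|f\|_\infty\le1$; it is nondecreasing in $\theta$. Put
\[
c(a)=\rho\|a\|_\theta+\rho_\eta\|a\|_1 .
\]
Both $a*(\gamma+\eta)$ and $a\star(\gamma+\eta)$ are bounded by $c(a)\lambda$.

\subsection{Bounded Integer Polynomials}
\begin{lemma}\label{lem:poly}
Let $n$ be a finite integer sequence with $\|n\|_\infty\le\rho+1$. If $\Delta^Nn=0$ and $n$ has more than $N\lceil3\sqrt\rho\rceil$ terms, then $n$ is affine. If $n$ is affine and has at least $2\rho+4$ terms, then it is constant.
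\end{lemma}
\begin{IEEEproof}
In the first case $n$ is a polynomial of degree $j<N$. Suppose $j\ge2$, and let $r=\lceil3\sqrt\rho\rceil$. The $j$-th difference at lag $r$ is $r^j$ times the nonzero integer $\Delta^jn$, and its magnitude is at most $2^j(\rho+1)$. This contradicts $(r/2)^j\ge9\rho/4>\rho+1$. In the second case, a nonzero slope would make the range of $n$ at least $2\rho+3>2(\rho+1)$.
\end{IEEEproof}

\subsection{Recovery Algorithm}
\begin{algorithm}[t]
\caption{Prediction from All Initial States with Difference-Based Selection}\label{alg}
\begin{algorithmic}[1]
\Require $y_\eta[1],\dots,y_\eta[M]$, $\lambda$, $\rho$, a filter $a$ of order $L$, $c(a)$ and $N$.
\For{each $x[1],\dots,x[L]$ with $x[k]\in y_\eta[k]+2\lambda\Z$ and $|x[k]|\le(\rho+1)\lambda$}
\State For $k=L+1,\dots,M$, set $p=\sum_{j=1}^La_jx[k-j]$ and $x[k]=\M_\lambda(y_\eta[k]+p)-p$.
\State Keep $x$ if $\|x\|_\infty\le(\rho+1)\lambda$ and $|a*x|,|a\star x|\le c(a)\lambda$ wherever these are defined.
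\EndFor
\State Return a kept $x$ that minimizes $\|\Delta^Nx\|_2$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} needs a condition like~\eqref{eq:yan} only for the \emph{mean} of the noise.

\begin{theorem}[Recovery under Independent Noise]\label{thm:main}
Let $\OF>3$ and $M\ge2\rho+4$. Let the $\eta[k]$ be independent, with $|\eta[k]|\le\rho_\eta\lambda$ and $|\E\eta[k]|\le\bar\rho_\eta\lambda$, where $\rho_\eta>0$. Suppose that a filter $a$ of order $L$ and an integer $N\ge1$ satisfy
\[
c(a)<\tfrac12,\qquad Q:=\rho\left(2\sin\tfrac\theta2\right)^N+2^N\bar\rho_\eta<1 .
\]
Put $W=L+N\lceil3\sqrt\rho\rceil$. Outside an event of probability at most
\begin{equation}\label{eq:fail}
(2\rho+3)^L\exp\left(-\frac{(1-Q)^2\lfloor M/W\rfloor}{2\,(2^N\rho_\eta)^2}\right),
\end{equation}
Algorithm~\ref{alg} unfolds exactly, simultaneously for all inputs $g$.
\end{theorem}

Appendix~\ref{app:main} contains the proof.

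\begin{Rem}[Worst-case noise]
Algorithm~\ref{alg} also reproduces the guarantee~\eqref{eq:yan} for $N\ge2$ and $M\ge\max\{2\rho+4,W\}$. Take $a=(1-z)^N$, so that \eqref{eq:yan} gives $c(a)<1$. Any two kept sequences then have the same $N$-th differences, and they differ by a constant by Lemma~\ref{lem:poly}.

If $g$ has finite energy and all samples $k\in\Z$ are available, no search is needed. As in~\cite{RO}, the samples far to the left are not folded. The recursion started there is correct for every admissible noise sequence as soon as $c(a)<1$.
\end{Rem}

\section{Oversampling Rates}\label{sec:rates}

\subsection{Fixed Noise Level}
\begin{lemma}[Stable Extrapolation]\label{lem:extra}
Let $h\ge1$ and $d\ge6$ be integers with $\theta hd\le1$. Let $\ell_0,\dots,\ell_{d-1}$ be the Lagrange basis for the nodes $-hj^2$, $0\le j<d$. For $0\le t\le h$ and real $f\in\BB_\theta$,
\[
|\ell_0(t)-1|+\sum_{j\ge1}|\ell_j(t)|\le e^{\pi^2t/(2h)}-1,\qquad
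\Big|f(t)-\sum_j\ell_j(t)f(-hj^2)\Big|\le e^{-d}\|f\|_\infty .
\]
\end{lemma}
\begin{IEEEproof}
Let $s=t/h$ and $\Pi=\ell_0(t)=\prod_{i=1}^{d-1}(1+s/i^2)$, so that $1\le\Pi\le e^{\pi^2s/6}$. For $j\ge1$,
\[
|\ell_j(t)|\le\frac{s\Pi}{j^2}\prod_{\substack{1\le i<d\\ i\ne j}}\frac{i^2}{|i^2-j^2|}
=\frac{s\Pi}{j^2}\cdot\frac{2\,(d-1)!^2}{(d-1-j)!\,(d-1+j)!}\le\frac{2s\Pi}{j^2}.
\]
Thus $\sum_j|\ell_j(t)|\le\Pi(1+\pi^2s/3)\le e^{\pi^2s/2}$, which gives the first claim. By~\eqref{eq:bern}, the Lagrange remainder is at most $\|f\|_\infty(\theta h)^ds\Pi\,d!/d^2$. Since $d!\le e\sqrt d\,(d/e)^d$, this is at most $e^{1+\pi^2/6}d^{-3/2}e^{-d}\|f\|_\infty$. Finally, $e^{1+\pi^2/6}<6^{3/2}$.
\end{IEEEproof}

\begin{corollary}[Logarithmic Oversampling]\label{cor:log}
Fix $0<\rho_\eta<1/4$, and let the noise be independent with mean zero. Fix an integer $h\ge1$ with $\rho_\eta(1+e^{\pi^2/(2h)})<1/2$. Let $d=\log\rho+O(1)$ be the least integer $d\ge6$ with
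\begin{equation}\label{eq:hd}
\rho e^{-d}+\rho_\eta\big(1+e^{\pi^2/(2h)}\big)<\tfrac12 .
\end{equation}
If $\OF\ge\pi hd$ and $M\ge2\rho+4$, then Algorithm~\ref{alg}, with suitable $a$ and $N$, fails with probability at most $\exp(-\rho^{1/2-o(1)})$ as $\rho\to\infty$. For each fixed $\rho$, the failure probability decays exponentially in $M$.
\end{corollary}
\begin{IEEEproof}
Take $a(z)=1-\sum_j\ell_j(1)z^{1+hj^2}$. It annihilates polynomials of degree less than $d$, so it is a filter, of order $L\le hd^2$. By Lemma~\ref{lem:extra}, $c(a)$ is at most the left side of~\eqref{eq:hd}. The choice $N=\lceil\log(2\rho)/\log(hd)\rceil$ gives $Q\le1/2$, $2^N=\rho^{o(1)}$ and $W=\rho^{1/2+o(1)}$. The prefactor in~\eqref{eq:fail} is $\exp(O(\log^3\rho))$.
\end{IEEEproof}

\textbf{Comparison with~\cite{Yan}:} Let $\rho_\eta=1/8$. Then \eqref{eq:yan} allows only $N\le2$, and $N=2$ requires $\OF>\pi\sqrt{2\rho}$. For $\rho\ge6$, \eqref{eq:hd} holds with $h=5$ and $d=\lceil\log(26\rho)\rceil$. Table~\ref{tab} evaluates both rates. The gain appears only at large $\rho$.

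\begin{table}[t]
\centering
\caption{Sufficient $\OF$ at $\rho_\eta=1/8$. The second row assumes independent zero-mean noise and a record long enough to make~\eqref{eq:fail} small.}\label{tab}
\begin{tabular}{lrrrr}
\toprule
$\rho$&$10^2$&$10^4$&$10^6$&$10^8$\\
\midrule
$\pi\sqrt{2\rho}$, from \cite{Yan}&44.4&444.3&4442.9&44428.8\\
$5\pi\lceil\log(26\rho)\rceil$&125.7&204.2&282.7&345.6\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Sharp Threshold at Low Noise}
Define
\[
\OF^*=\max\left\{3,\ 1+\frac{\log\rho}{\log(1/\rho_\eta)}\right\}.
\]

\begin{theorem}[Sharp Threshold]\label{thm:sharp}
For each $\alpha\in(0,1)$ there is a constant $C$ such that the following hold whenever $\rho\ge C$ and $0<\rho_\eta\le1/C$.
\begin{enumerate}
\item[(i)] Let the noise be independent with mean zero and $|\eta[k]|\le\rho_\eta\lambda$. If $\OF\ge(1+\alpha)\OF^*$ and $M\ge\rho^C$, then Algorithm~\ref{alg}, with suitable $a$ and $N$, unfolds all inputs exactly with probability at least $1-1/\rho$. If also $\OF\ge60$, then $M\ge2\rho+4$ suffices.
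\item[(ii)] Let the noise be i.i.d.\ uniform on $[-\rho_\eta\lambda,\rho_\eta\lambda]$. If $\OF\le(1-\alpha)\OF^*$ and $M\ge\rho$, then every decoder fails with probability at least $1/3$ on some finite-energy input.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. No relation between $\rho$ and $\rho_\eta$ is assumed. The rate required by~\eqref{eq:yan} is exponential in $\log\rho/\log(1/\rho_\eta)$, whereas the true threshold is linear in this ratio. Lemma~\ref{lem:conv} in that appendix also shows that, under uniform noise at any fixed level $\rho_\eta<1$ and for $M\ge\rho$, the oversampling factor must be at least of order $\log\rho$.

\subsection{Quantization and Jitter}
Add independent dither, uniform over one quantizer step, before a $b$-bit modulo ADC, and subtract it afterwards. The result is congruent modulo $2\lambda$ to $\gamma+\eta$, where $\eta$ is i.i.d.\ uniform with $\rho_\eta=2^{-b}$~\cite{GS}. For large $b$ and $\rho\ge4^b$, Theorem~\ref{thm:sharp}(i) therefore needs only $(1+\alpha)(b+\log_2\rho)$ bits per Nyquist interval. Up to the factor $1+\alpha$, this is the bit rate of a full-range Nyquist ADC with the same step size.

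\begin{corollary}[Unknown Random Jitter]
Let $\gamma[k]=g(kT+\mu_k)$, where the $\mu_k$ are i.i.d., have mean zero, are independent of $\eta$, and satisfy $|\mu_k|\le\nu T$. For each fixed $g$, Theorem~\ref{thm:main} holds with $\rho_\eta+\nu\theta\rho$ in place of $\rho_\eta$. In the setting of Corollary~\ref{cor:log}, $\OF=O(\log\rho+\nu\rho)$ therefore suffices.
\end{corollary}
\begin{IEEEproof}
The function $\bar g(t)=\E g(t+\mu_1)$ is an admissible input. For $|u|\le\nu$, convexity and $\E\mu_1=0$ give $\E|u-\mu_1|\le\nu$. By~\eqref{eq:bern}, the independent zero-mean variables $g(k+\mu_k)-\bar g(k)$ are thus bounded by $\nu\theta\rho/2$. Add them to the noise and apply Theorem~\ref{thm:main} to $\bar g$.
\end{IEEEproof}

\section{Recovery under Strong Noise}\label{sec:strong}

No worst-case guarantee is possible at $\rho_\eta=1/2$, because $\M_\lambda(\gamma)/2$ is then a possible observation of both $g$ and the zero signal. Independent noise has no such barrier. To show this, we build the list from the odd samples and select from it with the even samples.

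\begin{theorem}[General Noise Laws]\label{thm:strong}
Let the $\eta[k]$ be i.i.d.\ with a fixed law, fix $\tau_0\in(0,1)$, and let $M=\lceil5\rho\rceil$. In each case below there is a constant $C$, depending on the law and on $\tau_0$, with this property. For $\rho\ge C$ there is a decoder that, for each input $g$, succeeds as stated with probability at least $1-1/\rho$.
\begin{enumerate}
\item[(a)] If $|\eta[k]|\le\rho_\eta\lambda$ with $\rho_\eta<1/2$, and $\OF\ge C\log\rho$, it unfolds exactly.
\item[(b)] If $\E e^{i\pi\eta[k]/\lambda}$ is real and positive, and $\OF\ge C\log^2\rho$, it returns $\tilde g$ with
\[
\max_{T\le t\le MT}|\tilde g(t)-g(t)-2m\lambda|\le\tau_0\lambda
\]
for some $m\in\Z$. If also $|\eta[k]|\le\rho_\eta\lambda$ with $\rho_\eta<1-\tau_0$, it unfolds exactly.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:strong}. Part (a) covers two dithered bits per sample, and part (b) covers one. Part (b) also covers centred Gaussian noise of any fixed variance. It still applies if each noise sample is replaced, with any fixed probability below one, by an impulse uniform on $[-\lambda,\lambda]$.

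\section{Conclusion and Future Work}\label{sec:con}
\subsubsection*{Summary}
Under independent noise, the factor $2^N$ does not limit the rate at which a finite uniform record can be unfolded. The optimal oversampling factor is of order $\log\rho$ for i.i.d.\ noise at a fixed level below $1/2$. It is asymptotic to $\OF^*$ for weak zero-mean noise and polynomially long records.

\subsubsection*{Limitations and Future Work}
The results are theoretical, and we report no experiments. With our filters, Algorithm~\ref{alg} examines up to $\exp(O(\log^3\rho))$ initial states. The decoder of Theorem~\ref{thm:strong} is given only as an existence result. An efficient initialization is the main open practical question. We also do not prove a logarithmic rate for worst-case noise on a finite record, and we do not know whether $\log^2\rho$ is needed in Theorem~\ref{thm:strong}(b).

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
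We may assume $M\ge W$, since otherwise \eqref{eq:fail} exceeds one. Note that $c(a)<1/2$ forces $\rho_\eta<1$. The sequence $x=\gamma+\eta$ is therefore generated and kept. Every kept sequence equals $x+n$ for some $n$ in the deterministic set
\[
\mathcal N=\{n\in\Z^M:\ \|n\|_\infty\le\rho+1,\ |a*n|\le c(a),\ |a\star n|\le c(a)\}.
\]

\emph{The set is small.} Suppose that distinct $n,n'\in\mathcal N$ agree on the first $L$ indices. At their first disagreement, $|a*(n-n')|=|n-n'|\ge1$. This contradicts $2c(a)<1$. Hence $|\mathcal N|\le(2\rho+3)^L$.

\emph{Wrong candidates have many nonzero differences.} Let $n\in\mathcal N$, and suppose that its restriction to $W$ consecutive indices has vanishing $N$-th differences. By Lemma~\ref{lem:poly}, it agrees there with an affine integer sequence $p$. Both actions of $a$ annihilate $p$, and $n-p$ vanishes on $L$ consecutive indices. The first-disagreement argument, applied in both directions, gives $n=p$ on the whole record. By Lemma~\ref{lem:poly} again, $n$ is constant. So for nonconstant $n\in\mathcal N$, the integer vector $v=\Delta^Nn$ satisfies
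\[
\|v\|_2^2\ge\|v\|_1\ge\lfloor M/W\rfloor .
\]

\emph{The truth has the least energy.} By~\eqref{eq:bern}, $\|\Delta^N(\gamma+\E\eta)\|_\infty\le Q/2$. With $u=(\Delta^N)^{\mathsf T}v$, it follows that
\[
\|\Delta^N(x+n)\|_2^2-\|\Delta^Nx\|_2^2\ge(1-Q)\|v\|_2^2+2\langle u,\eta-\E\eta\rangle .
\]
The right side does not depend on $g$. We have $\|u\|_2\le2^N\|v\|_2$, and each $\eta[k]$ lies in an interval of length $\rho_\eta$. By Hoeffding's inequality~\cite{Hoe}, the right side is nonpositive with probability at most
\[
\exp\left(-\frac{(1-Q)^2\|v\|_2^2}{2\cdot4^N\rho_\eta^2}\right).
\]
A union bound over the nonconstant $n\in\mathcal N$ gives~\eqref{eq:fail}. Outside this event, every minimizer differs from $x$ by a constant integer. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
\begin{lemma}[Low-Noise Filter]\label{lem:filter}
Let $0<\delta\le1/10$, and let $\rho_\eta>0$ be sufficiently small in terms of $\delta$. If $\OF\ge3$ and $(1-4\delta)\OF\ge1+\log\rho/\log(1/\rho_\eta)$, then there is a filter with $c(a)<1/2$ and $L=O_\delta(\OF\log(\rho\,\OF/\rho_\eta))$.
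\end{lemma}
\begin{IEEEproof}
Constants $C$ depend only on $\delta$. Put $\theta_1=(1+\delta)\theta$, $\theta_2=(1+2\delta)\theta$, $r=1-\delta^2\theta>0.98$, and
\[
P(z)=1+2\sum_{k\ge1}\frac{\sin k\theta_2}{k\theta_2}(rz)^k .
\]
The real part of $P(z)$ is $\pi/\theta_2$ times the Poisson integral at $rz$ of the indicator of $[-\theta_2,\theta_2]$. It is therefore nonnegative for $|z|<1/r$. Since $|1-re^{it}|^2\ge4r\sin^2(t/2)$, the Poisson kernel of radius $r$ has mass at most $(1-r^2)/(\pi r\delta\theta)\le\delta$ outside $[-\delta\theta,\delta\theta]$. Hence
\begin{equation}\label{eq:reP}
\operatorname{Re}P(e^{i\omega})\ge(1-3\delta)\OF\qquad(|\omega|\le\theta_1).
\end{equation}
Summing the differentiated series gives
\[
P'(z)=\frac{2r\sin\theta_2}{\theta_2(1-rze^{i\theta_2})(1-rze^{-i\theta_2})}.
\]
On $|z|=1$ we have $|1-rze^{\pm i\theta_2}|\ge\delta^2\theta$ and $|1-z|\le|1-rze^{\pm i\theta_2}|+2\theta$. So $|(1-z)^2P'(z)|\le C$ there, uniformly in $\theta$.

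Let $\kappa=(1-\delta)\log(1/\rho_\eta)$, $E=e^{\kappa(1-P)}$ and $A=(1-z)^2E$. Then $A$ has real coefficients and $A(0)=1$. Also $|E|\le e^\kappa$ for $|z|<1/r$, and $|A|+|A'|\le C(1+\kappa)|E|$ on the unit circle. By Cauchy--Schwarz and Parseval, the Fourier coefficients of a Lipschitz function $F$ on the circle have $\ell^1$ norm at most $\|F\|_\infty+2\|F'\|_\infty$. Thus
\[
\|A\|_1\le C(1+\kappa)e^\kappa .
\]

Let $\chi(\omega)$ be the trapezoid that equals $1$ on $[-\theta,\theta]$ and vanishes outside $[-\theta_1,\theta_1]$. The coefficient sequences of $A$ and $\chi A$ act identically on the samples of any $f\in\BB_\theta$. For $f\in\mathrm{PW}_\theta$ this is Fourier inversion. A general $f$ is the bounded pointwise limit of $f((1-s)t)\sinc(s\theta t/\pi)\in\mathrm{PW}_\theta$ as $s\downarrow0$.

On the support of $\chi$ we have $|\chi'A|\le\theta_1^2|E|/(\delta\theta)\le C|E|$. By~\eqref{eq:reP} and the hypothesis on $\OF$,
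\[
\|A\|_\theta\le C(1+\kappa)e^{\kappa-(1-3\delta)\kappa\OF}\le C(1+\kappa)e^\kappa\rho_\eta/\rho .
\]
Therefore $c(A)\le C(1+\kappa)\rho_\eta^{\delta}\le1/4$ for small $\rho_\eta$.

By Cauchy's estimate, the $k$-th Taylor coefficient of $E$ has magnitude at most $e^\kappa r^k$. Truncate $E$ at degree $L-2$ and multiply by $(1-z)^2$. This gives a filter $a$ with $c(a)\le c(A)+4(\rho+1)e^\kappa r^{L-1}/(1-r)$. The last term is below $1/4$ for an $L$ of the stated size.
\end{IEEEproof}

\begin{lemma}[Converse]\label{lem:conv}
Let the noise be i.i.d.\ uniform with $0<\rho_\eta<1$. Let $M\ge2$, $0<\delta\le1$ and $\sqrt\delta\rho\ge6$. Suppose that a decoder unfolds every finite-energy input exactly with probability at least $2/3$. Then $\OF\ge3$ and
\begin{equation}\label{eq:conv}
\frac1{(1+\delta)\OF}\le\frac{\log(1+1/\rho_\eta)+1/M}{\log(\sqrt\delta\rho/(6\rho_\eta))}+\frac2M .
\end{equation}
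\end{lemma}
\begin{IEEEproof}
If $\OF<3$, compare the inputs $0$ and $2\cos(\pi t/3)\sinc(st)$ for small $s>0$. The sequence $2\cos(\pi k/3)$ is integer and nonconstant. So no output is correct for both inputs, while their observation laws converge in total variation as $s\to0$. This is a contradiction.

Now let $\OF\ge3$ and $J=\lceil M/((1+\delta)\OF)\rceil-1$. If $J\le1$, then \eqref{eq:conv} is immediate. Otherwise put $h=M/J$ and consider
\[
g(t)=\sum_{j\in\Z}c_j\sinc(t/h-j)\sinc(\delta(t/h-j)),
\]
where $(c_j)$ is $J$-periodic, $c_0=0$, and $c_j\in3\rho_\eta\Z\cap[0,\sqrt\delta\rho/2]$. There are $K\ge(\sqrt\delta\rho/(6\rho_\eta))^{J-1}$ such functions, and their bandwidth is strictly below $\theta$. The identity $\sum_j\sinc^2(u(x-j))=1/u$, valid for $0<u\le1$, and Cauchy--Schwarz give $\|g\|_\infty\le\rho/2$.

The difference $f$ of two of them is $M$-periodic, with $f(M)=0$ and $\|f\|_\infty\ge3\rho_\eta$. By~\eqref{eq:bern},
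\[
\max_{1\le k\le M}|f(k)|\ge(1-\theta/2)\|f\|_\infty>\rho_\eta .
\]
Multiply all the functions by $\sinc(st)$ with $s$ small. They become finite-energy inputs, and their differences still satisfy $f(M)=0$ and $\max_{1\le k\le M}|f(k)|>\rho_\eta$.

If one output were correct for two of these inputs, then $|f(k)-m|\le\rho_\eta$ for an integer $m$ and all $1\le k\le M$. Taking $k=M$ gives $m=0$, a contradiction. The sets of observations on which the decoder succeeds are thus disjoint. All observations lie in a cube of side $1+\rho_\eta$ and have density at most $\rho_\eta^{-M}$. Hence $\frac23K\le(1+1/\rho_\eta)^M$. Take logarithms and use $J-1\ge M/((1+\delta)\OF)-2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sharp}]
(i) Replace $\rho_\eta$ by $\max\{\rho_\eta,\rho^{-1/2}\}$. This leaves $\OF^*$ unchanged and makes it equal to $1+\log\rho/\log(1/\rho_\eta)$. Choose $\delta\le1/10$ with $(1-4\delta)(1+\alpha)\ge1$. Apply Lemma~\ref{lem:filter} at the rate $(1+\alpha)\OF^*=O(\log\rho)$. The filter has $L=O_\alpha(\log^2\rho)$, and $c(a)<1/2$ remains true at all higher rates.

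Let $N$ be the least integer with $Q\le1/2$. Since $\OF\ge3(1+\alpha)$, we have $N=O_\alpha(\log\rho)$. So $4^N\le\rho^{O_\alpha(1)}$ and $W=O_\alpha(\sqrt\rho\log\rho)$. The bound~\eqref{eq:fail} is therefore below $1/\rho$ when $M\ge\rho^C$. If $\OF\ge60$, then
\[
4^N\le4(2\rho)^{\log4/\log(60/\pi)}=O(\rho^{0.48}),
\]
and $M\ge2\rho+4$ suffices.

(ii) Suppose that a decoder succeeds with probability at least $2/3$ on every finite-energy input. Apply Lemma~\ref{lem:conv} with $\delta=\alpha/2$. It gives $\OF\ge3$, so $\OF^*=\log(\rho/\rho_\eta)/\log(1/\rho_\eta)$. This is $o(M)$. The right side of~\eqref{eq:conv} is thus $(1+o(1))/\OF^*$, uniformly as $C\to\infty$. This contradicts $\OF\le(1-\alpha)\OF^*$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:strong}}\label{app:strong}
Here we take $2\lambda=1$ and $T=1/2$. The sampling times in $I=[1/2,M/2]$ form two \emph{subgrids} of spacing one: the half-integers and the integers. Write $\ee(x)=e^{2\pi ix}$. At time $t$, the observation gives $w_t=\ee(g(t))\zeta_t$, where the $\zeta_t=\ee(\eta[2t])$ are i.i.d.\ with mean $\beta$. In both cases $\beta\ne0$; in (a) this holds because $\operatorname{Re}\zeta_t\ge\cos\pi\rho_\eta>0$. Implied constants may depend on the law and on $\tau_0$, and $\rho$ is large.

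\subsection*{Step 0: Parameters}
A \emph{block} consists of $B$ consecutive points of one subgrid.
\begin{itemize}
\item In (a), fix $\rho_\eta<\tau<\tau'<1/2$, and let $\beta_0=1$ and $B=1$.
\item In (b), let $\tau=\tau_0/8$, $\tau'=\tau_0/4$, $\beta_0=\beta/2$ and $B=\lceil C'\log\rho\rceil$.
\end{itemize}
Let $\mathcal E$ be the event that the mean $\bar\zeta$ of $\zeta_t$ over every block satisfies $|\bar\zeta|\ge\beta_0$ and $|\arg\bar\zeta|<\pi\tau$. In (a) it always holds. In (b) it has probability at least $1-1/(2\rho)$ for large $C'$, by Hoeffding's inequality and a union bound.

Fix $0<s\le\tau'$ with $\tau'+s<1/2$, $2\pi s<\beta_0$ and $\arcsin(2\pi s/\beta_0)<2\pi(\tau'-\tau)$.

Fix a real Schwartz function $\varphi$ whose Fourier transform equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. It satisfies $|\varphi(x+iy)|=O_l(e^{2|y|}(1+|x|)^{-l})$ for every $l$. Put $\varphi_R=\varphi(\cdot/R)/R$. For $R\ge1$ and real $t$, we have $\sum_{j\in\Z}|\varphi_R(t-j)|\le C_0$ with an absolute constant $C_0$. Moreover, every $f\in\BB_{1/R}$ satisfies the standard reproducing formulas
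\begin{equation}\label{eq:rep}
f=\varphi_R*f,\qquad f(z)=\sum_{j\in\Z}\varphi_R(z-j)f(j)\quad(z\in\mathbb C).
\end{equation}

Choose integers $C_1\ge\max\{24,2C_0^2/s\}$ and $C_2\ge2C_1$ with $e^{\pi^2/(2C_2)}-1\le s$. Set
\begin{gather*}
R=C_1B,\qquad h=C_2B,\qquad d=\lceil2\log\rho\rceil,\qquad \theta=1/(hd),\\
L=hd^2+B,\qquad N=\lceil2\log\rho/\log\log\rho\rceil,\qquad \Lambda=\lceil\rho^{1/10}\rceil .
\end{gather*}
For large $C$, the assumed rate is at least $2\pi hd$, so $\Omega\le\theta$. Thus $g$ belongs to the set $\mathcal G$ of real functions in $\BB_\theta$ bounded by $\rho/2$.

We need one localization fact. Let $f\in\BB_\theta$ be real, with $\|f\|_\infty\le\rho$ and $|f|\le1$ on $I$. Put $f^\circ=\varphi_{1/\theta}*(f\mathbf 1_I)$. Then
\begin{equation}\label{eq:loc}
f^\circ\in\BB_{2\theta},\qquad\|f^\circ\|_\infty=O(1),\qquad f^\circ(t)=f(t)+O(1/\rho)
\end{equation}
for all $t\in I$ at distance at least $\Lambda$ from the ends of $I$. This follows from~\eqref{eq:rep}, the decay of $\varphi$, and $\theta\Lambda\ge\rho^{1/20}$.

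\subsection*{Step 1: A consistent candidate stays locked}
Say that $q\in\mathcal G$ \emph{fits} a block if the sum of $w_t\ee(-q(t))$ over the block is nonzero and has argument in $(-\pi\tau,\pi\tau)$. On $\mathcal E$, the input $g$ fits every block, and the following two statements hold.

\emph{(F) Suppose that $q$ fits a block. If $F\equiv g-q\pmod1$ and $|F-F_0|\le s$ on this block, then $\operatorname{dist}(F_0,\Z)<\tau'$.}

Indeed, the block mean of $w_t\ee(-q(t))$ is $\ee(F_0)(\bar\zeta+\xi)$ with $|\xi|\le2\pi s$. Comparing arguments gives
\[
2\pi\operatorname{dist}(F_0,\Z)\le2\pi\tau+\arcsin(2\pi s/\beta_0)<2\pi\tau' .
\]

\emph{(L) Suppose that $q$ fits all blocks of one subgrid. Let $p$ be a polynomial of degree less than $d$ that is integer on this subgrid, and put $F=g-q-p$. If $|F|\le1/2$ at $L$ consecutive points of the subgrid, then $|F|\le\tau'+s$ on $I$.}

To prove this, let $t_0$ be the first of the last $B$ points of the run. The nodes $t_0-hj^2$, $j<d$, belong to the run, and Lagrange interpolation is exact on $p$. So Lemma~\ref{lem:extra} gives
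\[
|F(t)-F(t_0)|\le s/2+\rho e^{-d}\le s\qquad(t_0\le t\le t_0+B).
\]
By (F) and $|F(t_0)|\le1/2$, we get $|F(t_0)|<\tau'$. Hence $|F|\le\tau'+s<1/2$ on $[t_0,t_0+B]$, which extends the run by one point. The same argument works to the left, so $|F|\le1/2$ on the whole subgrid. Now every run of $L$ points qualifies, and the intervals obtained in the two directions cover $I$.

\subsection*{Step 2: A short list}
Among the functions in $\mathcal G$ that fit all half-integer blocks, choose a maximal family $\mathcal L$ with pairwise uniform distance greater than $1/2$ on $[0,L]$. It depends only on the half-integer samples. (Fitting is an open condition, so all choices can be made measurably from a countable subset of $\mathcal G$ that is dense for locally uniform convergence.)

Since $\theta L\le2d$, the $j$-th Taylor coefficient of $u\mapsto q(Lu)$ is at most $\rho(2d)^j/j!\le\rho e^{2d}$ in magnitude. The remainder on $[0,1]$ after $12d$ terms is at most $\rho(e/6)^{12d}=o(1)$. Rounding these $12d$ coefficients to multiples of $1/\rho$ is therefore injective on $\mathcal L$. Thus
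\[
|\mathcal L|\le\exp(O(\log^2\rho)).
\]
On $\mathcal E$, maximality gives some $q^*\in\mathcal L$ within $1/2$ of $g$ on $[0,L]$. By (L), $|g-q^*|<1/2$ on all of $I$.

\subsection*{Step 3: Selection}
Let $I'$ be the set of integers in $I$ at distance at least $2\Lambda$ from its ends. Define a high-pass operator and a score, using only integer times, by
\[
(Hu)[k]=u[k]-\sum_{j\in I\cap\Z}\varphi_R(k-j)u[j]\quad(k\in I'),\qquad
S(q)=\|H(w\,\ee(-q))\|_2^2 .
\]
Call $q\in\mathcal L$ \emph{eligible} if some $\tilde q\in\mathcal G$ fits all blocks of both subgrids and satisfies $|\tilde q-q|<1/2$ on $I$. The decoder picks an eligible $q$ of least score and returns a corresponding $\tilde q$. On $\mathcal E$, the function $q^*$ is eligible, with witness $g$.

Let $u_q=\ee(g-q)$. For fixed $q$, independence gives
\[
\E S(q)=|\beta|^2\|Hu_q\|_2^2+(1-|\beta|^2)\|H\|_{\mathrm F}^2 ,
\]
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. The last term does not depend on $q$. The absolute row and column sums of $H$ are $O(1)$, so changing one $\zeta_k$ changes $S(q)$ by $O(1)$. By the bounded differences inequality~\cite{McD}, $|S(q)-\E S(q)|\le\rho^{0.6}$ except with probability $2\exp(-c\rho^{0.2})$, for some $c>0$.

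Condition on the half-integer samples and take a union bound over $\mathcal L$. With probability at least $1-1/\rho$, both $\mathcal E$ and all these estimates hold. Assume this from now on. The selected $q$ then satisfies
\[
\|Hu_q\|_2^2\le\|Hu_{q^*}\|_2^2+O(\rho^{0.6}).
\]

Apply~\eqref{eq:loc} to $f=g-q^*$, and let $U=\sum_{j\le d}(2\pi if^\circ)^j/j!$. Then $U=\ee(f^\circ)+O(1/\rho)$ on the real line. Also $U\in\BB_{2d\theta}\subseteq\BB_{1/R}$, because $h\ge2R$. By~\eqref{eq:rep} and the decay of $\varphi$, we get $Hu_{q^*}=O(1/\rho)$ on $I'$. Hence $\|Hu_q\|_2^2=O(\rho^{0.6})$.

The set $I'$ contains at least $\rho/\Lambda$ disjoint runs of $\Lambda$ integers. On one of them, say $K$, the energy of $Hu_q$ is $O(\rho^{-0.3})$. In particular,
\begin{equation}\label{eq:quiet}
|Hu_q|\le\delta:=\rho^{-1/8}\quad\text{on }K .
\end{equation}

\subsection*{Step 4: The selected candidate is correct}
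Put $V(z)=\sum_{j\in I\cap\Z}\varphi_R(z-j)u_q[j]$. Then $V\in\BB_{2/R}$ and $\|V\|_\infty\le C_0$. By~\eqref{eq:quiet}, $|V-u_q|\le\delta$ on $K$. The function
\[
G(z)=V(z)\overline{V(\bar z)}-1
\]
lies in $\BB_1$. It is $O(1)$ on the real line and $O(\delta)$ on $K$.

Let $K'$ be the middle third of $K$. Let $D$ be the rectangle of points $x+iy$ with $|y|\le3N$ and $x$ within $3N$ of $K'$. Formula~\eqref{eq:rep}, used with the kernel $\varphi_1$, gives $G=O(\delta e^{6N})=o(1)$ on $D$. By~\eqref{eq:bern}, we obtain on $D$
\[
|V(z)|\ge\frac1{2|V(\bar z)|}\ge\frac{e^{-2|y|/R}}{2C_0},\qquad
|V'(z)|\le\frac{2C_0}{R}e^{2|y|/R}.
\]
So $\Psi=(2\pi i)^{-1}\log V$ has an analytic branch on $D$, with $|\Psi'|\le C_0^2R^{-1}e^{4|y|/R}$. Apply Cauchy's estimate to $\Psi'$ on discs of radius $3N$. Since $R\ge24$, on the interval spanned by $K'$ we get
\[
|\Psi^{(N)}|\le(N-1)!\,(3N)^{1-N}C_0^2e^{N/2}=o(1).
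\]

For $k\in K'$, choose a real $\psi[k]=\Psi(k)+O(\delta)$ with $\ee(\psi[k])=u_q[k]$. Then $p=g-q-\psi$ is an integer sequence on $K'$, and
\[
|\Delta^Np|\le\rho\theta^N+o(1)+O(2^N\delta)=o(1),
\]
because $\theta\le1/\log\rho$. Hence $\Delta^Np=0$. So $p$ extends to a polynomial of degree less than $N\le d$ that is integer on all of $\Z$.

Let $F=g-\tilde q-p$, which equals $\psi+(q-\tilde q)$ on $K'$. Apply \eqref{eq:loc} to $q-\tilde q$, and then \eqref{eq:bern}. Consecutive values of $F$ on $K'$ differ by at most
\[
C_0^2/R+O(\delta)+O(\theta)\le s/B .
\]
By (F), $\operatorname{dist}(F(k),\Z)<\tau'$ whenever the block starting at $k$ lies in $K'$. Since $s<1-2\tau'$, the nearest integer is the same at all these points. Add it to $p$. There are at least $L$ such points, so (L) gives
\[
|g-\tilde q-p|\le\tau'+s\quad\text{on }I .
\]
It follows that $|p|\le\rho+1$ at the $\lfloor M/2\rfloor\ge2\rho+4$ integers of $I$. By Lemma~\ref{lem:poly}, $p$ is a constant integer.

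In case (b), $\tau'+s\le\tau_0/2$, which is the stated accuracy for $\tilde g=\tilde q$.

For exact unfolding, let $\tilde\gamma[k]$ be the point of $y_\eta[k]+\Z$ nearest to $\tilde q(k/2)$. In case (b), $\gamma[k]+\eta[k]-p$ is within $(\rho_\eta+\tau_0)/2<1/2$ of $\tilde q(k/2)$, so it equals $\tilde\gamma[k]$. In case (a), blocks are single samples, so $|\tilde\gamma[k]-\tilde q(k/2)|<\tau/2$. The integer $\tilde\gamma[k]-(\gamma[k]+\eta[k]-p)$ then has magnitude less than $\tau+1/2<1$, so it vanishes. \hfill\IEEEQED

\end{document}
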